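# Linear-Size Shielding Neighbourhoods for Dense Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schmitzer proved that a discrete coupling which is optimal on a shielding neighbourhood is globally optimal, and based a multi-scale solver on this fact. Sparsity of these neighbourhoods was known only for Lipschitz couplings and the squared Euclidean cost, possibly with noise. We remove the assumption on the coupling and enlarge the class of costs. For quasi-uniform clouds of $N$ points in fixed dimension $d$, and a semi-concave, uniformly twisted cost, every coupling has a shielding neighbourhood with $O(N)$ pairs outside its support. It uses $2d$ shields per point, which are found deterministically in $O(N\log N)$ operations. The result covers the squared distance on every closed Riemannian manifold. For assignments between a grid and a generic cloud we determine the optimal constant, $2^{d+1}-1$ pairs per point. For $|x-y|^p$ we obtain $O(N\log N)$ pairs in the plane and show that this fails in higher dimensions.

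## 1 Introduction

### 1.1 Background and Motivation

A transport problem on $N$ points can have order $N^2$ variables, although some optimal coupling uses fewer than $N$ of them. Multi-scale solvers therefore work with small sets of pairs. These may be chosen near a coarse solution [17], or by searching for violated dual constraints [11]. For the squared distance between two grids there is also an exact flow formulation with $O(N^{1+1/d})$ arcs [2], which yields running time $N^{1+1/d+o(1)}$ for polynomially bounded integer masses [12].

Schmitzer [19] gave a criterion that needs no search over dual constraints. To a coupling he associates a *shielding neighbourhood*, and his main theorem says that optimality on this set implies global optimality. His algorithm alternates between solving the restricted problem and rebuilding the neighbourhood. It was benchmarked in [20] and reimplemented in [18].

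The criterion is useful only if the neighbourhood is small. In [19, Prop. 5.3] this is proved for the squared Euclidean cost, provided that the support of the coupling contains the graph of a map with bounded Lipschitz constant. For other convex costs and for the sphere the arguments are informal. The Lipschitz bound would be needed for every iterate, and its absence is named in [19, Sect. 7] as an obstacle to a complexity analysis. To our knowledge no unconditional linear bound has been published. For the construction in [19] such a bound is false, even at an optimal coupling (Example 6.1).

### 1.2 Outline and Contribution

We show that *no regularity of the coupling is needed* once the shields are chosen adaptively. Our main result, Theorem 5.1 with Corollary 5.3, reduces global optimality of any coupling to optimality on its support and $O(N)$ further pairs. In particular, Schmitzer's algorithm can be run with sub-problems of linear size for arbitrary marginals.

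Section 2 recalls the shielding framework. Section 3 proves the key fact: suitable translates of the unshielded regions are always disjoint. Section 4 turns this into an algorithm. Section 5 gives the following bounds on the number of pairs outside the support. Each holds for all couplings, with $N=|X|+|Y|$.

| Cost | Point sets | Pairs |
|---|---|---|
| smooth, uniformly twisted | quasi-uniform | $O(N)$ |
| squared distance on a closed manifold | quasi-uniform | $O(N)$ |
| either of the above | $X$ arbitrary, $Y$ random | $O(N\log N)$, with high probability |
| squared Euclidean, noise levels $\eta,\lambda$ | quasi-uniform, unit spacing | $O((1+\sqrt\eta+\lambda)^dN)$ |
| $\lvert x-y\rvert^p$, $1<p<\infty$ | quasi-uniform, planar | $O(N\log N)$ |
| squared Euclidean | $X$ generic, $Y$ a grid | $O(\lvert\operatorname{spt}\pi\rvert)$, sharp constant for assignments |

Section 6 contains lower bounds. Section 7 discusses the origin of the methods and what remains open. We do not bound the number of iterations of the algorithm.

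## 2 Background on Optimal Transport and Shielding

**Notation.** A set is *$h$-separated* if distinct points have distance at least $h$. We call $X,Y$ *quasi-uniform* if, after scaling, they are $h$-separated subsets of fixed compact $d$-dimensional domains and $h^{-d}=O(N)$. Any fixed fraction of the pixels of an image is an example.

Implicit constants depend on $d$. In Sections 5.2–5.4 and 6 they may also depend on the underlying geometric cost, its domain and the sampling density. They never depend on the points, the marginals or the coupling. Operations are counted on a real RAM with rounding, with unit cost for evaluating the cost function and its gradient.

**Discrete Optimal Transport.** Let $\mu,\nu$ be probability measures on finite sets $X,Y$. Points without mass are deleted. For $c:X\times Y\to\mathbb R$ we minimize $\sum c(x,y)\pi(x,y)$ over couplings $\pi$ of $\mu$ and $\nu$.

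A coupling supported in $\mathcal N\subset X\times Y$ is *optimal on $\mathcal N$* if it is cheapest among such couplings. By duality, this holds exactly when there are $\alpha,\beta$ with

$$\alpha(x)+\beta(y)\le c(x,y)\ \text{ on }\mathcal N,\qquad\text{with equality on }\operatorname{spt}\pi. \tag{2.1}$$

**Definition 2.1 (Shielding [19]).** The pair $(x_s,y_s)$ *shields* $x$ from $y$ if

$$c(x,y)-c(x_s,y)>c(x,y_s)-c(x_s,y_s). \tag{2.2}$$

A set $\mathcal N\supset\operatorname{spt}\pi$ is a *shielding neighbourhood* of $\pi$ if for each $(x,y)\notin\mathcal N$ some $(x_s,y_s)\in\operatorname{spt}\pi$ with $(x,y_s)\in\mathcal N$ shields $x$ from $y$.

For $c=|x-y|^2$, condition (2.2) reads $\langle x_s-x,\,y-y_s\rangle>0$.

**Theorem 2.2 ([19, Cor. 3.10]).** *If $\mathcal N$ is shielding for $\pi$, then (2.1) implies $\alpha(x)+\beta(y)\le c(x,y)$ on $X\times Y$. Hence $\pi$ is globally optimal if it is optimal on $\mathcal N$.*

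*Proof.* Fix $y$ and let $x$ minimize $c(\cdot,y)-\alpha$. If $(x,y)\notin\mathcal N$, then (2.1) and (2.2) give $c(x,y)-c(x_s,y)>\alpha(x)-\alpha(x_s)$, contradicting the choice of $x$. So $(x,y)\in\mathcal N$, and the minimum is at least $\beta(y)$. ∎

**Candidate Sets.** As in [19, Alg. 5.1], choose $t:X\to Y$ with graph in $\operatorname{spt}\pi$, and candidate sets $S(x)\subset X$. Put

$$\hat Y(x)=\{y\in Y:\ \text{no }(s,t(s))\text{ with }s\in S(x)\text{ shields }x\text{ from }y\}.$$

Then

$$\mathcal N=\operatorname{spt}\pi\ \cup\ \{(x,t(s)):s\in S(x)\}\ \cup\ \{(x,y):y\in\hat Y(x)\} \tag{2.3}$$

is shielding. In [19] the sets $S(x)$ are fixed in advance, and on a grid they consist of the $2d$ axis neighbours. We keep (2.3) and the number $2d$, but let $S$ depend on $t$.

## 3 A Packing Principle

### 3.1 Intuition from Voronoi Cells

Take the squared distance, $X=Y$ and $t=\mathrm{id}$. No pair shields $x$ from $y$ exactly when $(x+y)/2$ lies in the Voronoi cell of $x$. One unshielded region may be large, but their total volume in a bounded domain is controlled, because Voronoi cells do not overlap.

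The same turns out to hold for an arbitrary map $t$, with $(t(x)+y)/2$ in place of $(x+y)/2$. To count points by volume we also thicken the regions, and we make room for this by translating them apart.

### 3.2 Separation of Unshielded Regions

In this section and the next, $n\ge1$, the set $X\subset\mathbb R^d$ is $1$-separated, and $u:X\to\mathbb R^d$ is any map. We assume $|x|\le n$ and $|u(x)|\le n$ for all $x\in X$.

**Definition 3.1 (Thickened Regions).** For distinct $x,s\in X$ and $S\subset X\setminus\{x\}$ let

$$H_{x,s}=\{v\in\mathbb R^d:\langle s-x,\,v-u(s)\rangle\le|s-x|\},\qquad Z_{x,s}=H_{x,s}+u(x)+3x,$$

$$P_x(S)=[-2n,2n]^d\cap\bigcap_{s\in S}H_{x,s}.$$

**Lemma 3.2 (Separation).** *The half-spaces $Z_{x,s}$ and $Z_{s,x}$ have distance at least $|s-x|$.*

*Proof.* Let $r=|s-x|\ge1$. Write $z=v+u(x)+3x$ and $z'=v'+u(s)+3s$, with $v\in H_{x,s}$ and $v'\in H_{s,x}$. Then

$$\langle s-x,z'-z\rangle=3r^2-\langle x-s,v'-u(x)\rangle-\langle s-x,v-u(s)\rangle\ge3r^2-2r\ge r^2.$$

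Hence $|z'-z|\ge r$. ∎

The sets $P_x(X\setminus\{x\})+u(x)+3x$ are therefore pairwise disjoint. They lie in $[-6n,6n]^d$, so

$$\sum_{x\in X}\operatorname{vol}P_x(X\setminus\{x\})\le(12n)^d. \tag{3.1}$$

### 3.3 Reduction to $2d$ Half-Spaces

We use two published results.

* *Quantitative Helly theorem* [4, 16]. If the intersection of a finite family of convex sets in $\mathbb R^d$ has volume $V>0$, then some subfamily of at most $2d$ sets has an intersection of volume at most $C_dV$.
* *Linear programming in fixed dimension* [7]. A program with $m$ constraints and bounded feasible set can be solved deterministically in $O(m)$ operations. One obtains an optimizer and at most $d$ constraints that imply the optimal bound, or at most $d+1$ inconsistent constraints.

**Lemma 3.3 (Selection).** *Given $m$ closed half-spaces with bounded intersection $P$, one can find in $O(m)$ operations at most $2d$ of them whose intersection has volume $O(\operatorname{vol}P)$.*

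*Proof.* If $P$ is empty, take at most $d+1$ inconsistent constraints. Otherwise, for $i=1,\dots,d$, choose $e_i\ne0$ orthogonal to $w_1,\dots,w_{i-1}$. Compute a minimizer $a_i$ and a maximizer $b_i$ of $\langle e_i,\cdot\rangle$ on $P$, and set $w_i=b_i-a_i$. If $\langle e_i,w_i\rangle=0$, the at most $2d$ constraints returned by these two programs have their intersection in a hyperplane, and we stop.

If this never happens, the matrix $(\langle e_i,w_j\rangle)$ is triangular with positive diagonal. The intersection of the at most $2d^2$ returned constraints lies in a parallelotope of volume

$$\frac{\prod_i\langle e_i,w_i\rangle}{|\det(e_1,\dots,e_d)|}=|\det(w_1,\dots,w_d)|.$$

By convexity $P$ contains $\frac1d\sum_i[a_i,b_i]$, so this positive number is at most $d^d\operatorname{vol}P$. Apply the quantitative Helly theorem to the returned constraints. The best subfamily is found by trying all $O(1)$ possibilities. ∎

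## 4 A Multi-Scale Algorithm for the Candidate Sets

Inequality (3.1) and Lemma 3.3 already give good candidate sets, but they use all pairs $(x,s)$. To avoid this we work from coarse to fine. By Lemma 3.2, a cube of diameter less than $|x-s|$ misses $Z_{x,s}$ or $Z_{s,x}$, so one of the two points can be discarded on that cube.

**Algorithm 4.1 (`selectCandidates`).** Start with empty lists $S_0(x)$ and call $\texttt{refine}([-6n,6n]^d,X)$. The procedure $\texttt{refine}(Q,A)$ has two steps.

1. For $i=1,\dots,d$, repeat the following while two points of $A$ differ by more than $\operatorname{diam}Q$ in coordinate $i$. Take two points of $A$ with the least and greatest $i$-th coordinate, and name them $x,s$ so that $Z_{x,s}\cap Q=\emptyset$. Delete $x$ from $A$ and append $s$ to $S_0(x)$.
2. If the side of $Q$ exceeds $1$, call `refine` on each of its $2^d$ children, each with its own copy of $A$.

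Finally, for each $x$ apply Lemma 3.3 to the half-spaces defining $P_x(S_0(x))$, including those of the cube. Let $S(x)$ consist of the points $s$ for which $H_{x,s}$ is selected.

**Proposition 4.2.** *Algorithm 4.1 takes $O(n^d\log 2n)$ operations. Its output satisfies $|S(x)|\le2d$ and*

$$\sum_{x\in X}\operatorname{vol}P_x(S(x))=O(n^d).$$

*Proof.* The naming in step 1 is possible by Lemma 3.2, and is decided in $O(1)$ operations. Sort $X$ once in each coordinate and store $A$ as $d$ cross-linked sorted lists. A call then takes time $O(1+|A|)$, apart from recursion.

Every visited cube has side $\ell>1/2$. After step 1 the set $A$ lies in a cube of side $\sqrt d\,\ell$, so separation gives $|A|=O(\ell^d)$. There are $(12n/\ell)^d$ cubes on this level. Thus each of the $O(\log2n)$ levels costs $O(n^d)$. This also bounds the total length of the lists $S_0(x)$, and hence the cost of the final selection.

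For a leaf $Q$ let $A_Q$ be its final set, so $|A_Q|=O(1)$. Suppose that $Q$ contains a point $z$ of $P_x(S_0(x))+u(x)+3x$. Then $z\in Z_{x,s}$ for all $s\in S_0(x)$. So $x$ was not deleted at $Q$ or at any of its ancestors, and $x\in A_Q$. It follows that

$$\sum_x\operatorname{vol}P_x(S_0(x))\le\sum_{Q\text{ leaf}}|A_Q|\operatorname{vol}Q=O(n^d).$$

Lemma 3.3 increases each volume by at most a constant factor. ∎

## 5 Constructing Sparse Shielding Neighbourhoods

### 5.1 General Costs

Let $X\subset\mathbb R^d$ be finite and let $Y$ be any finite set. We assume the following, with constants $h,\Lambda>0$, $D\ge h$, $G\ge0$ and $\rho\ge1$.

**(A1) Separation.** $X$ is $h$-separated and has diameter at most $D$.

**(A2) Semi-concavity.** There is $\xi:X\times Y\to\mathbb R^d$ with $|\xi|\le G$ such that for all $x,s\in X$ and $y\in Y$,

$$c(s,y)\le c(x,y)+\langle\xi(x,y),s-x\rangle+\tfrac\Lambda2|s-x|^2.$$

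**(A3) Uniform twist.** For each $x$, every closed ball of radius $\Lambda h$ contains $\xi(x,y)$ for at most $\rho$ points $y\in Y$.

A *look-up* lists the points in (A3) for a given $x$ and a given ball.

**Theorem 5.1 (Sparsity without Regularity).** *Assume (A1)–(A3) and put $n=(D+G/\Lambda)/h$. For every map $t:X\to Y$ there are candidate sets with*

$$|S(x)|\le2d\qquad\text{and}\qquad\sum_{x\in X}|\hat Y(x)|=O(\rho n^d).$$

*Thus every coupling $\pi$ has a shielding neighbourhood with $|\mathcal N|\le|\operatorname{spt}\pi|+O(\rho n^d)$. The sets $S(x)$ are computed in $O(n^d\log2n)$ operations. The sets $\hat Y(x)$ require a further $O(\rho n^d)$ operations and $O(n^d)$ look-ups.*

*Proof.* Translate $X$ so that it contains $0$. Divide $x$ by $h$, $\xi$ by $\Lambda h$, and $c$ by $\Lambda h^2$. We may then assume $h=\Lambda=1$. Set

$$f_y(x)=\tfrac12|x|^2-c(x,y),\qquad g(x,y)=x-\xi(x,y),\qquad u(x)=g(x,t(x)).$$

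We have $|x|\le n$ and $|g|\le n$. Let $S$ be the output of Algorithm 4.1 for $u$.

Assumption (A2) is equivalent to $f_y(s)-f_y(x)\ge\langle g(x,y),s-x\rangle$. Exchanging $x$ and $s$ and taking $y=t(s)$ gives $f_{t(s)}(s)-f_{t(s)}(x)\le\langle u(s),s-x\rangle$. If $(s,t(s))$ does not shield $x$ from $y$, it follows that

$$\langle g(x,y),s-x\rangle\le f_y(s)-f_y(x)\le f_{t(s)}(s)-f_{t(s)}(x)\le\langle u(s),s-x\rangle.$$

So for $y\in\hat Y(x)$ the point $g(x,y)$ lies in

$$K_x=\{v\in[-n,n]^d:\ \langle s-x,v-u(s)\rangle\le0\text{ for all }s\in S(x)\}.$$

Every unit ball centred in $K_x$ is contained in $P_x(S(x))$. By (A3), the unit balls centred at the points $g(x,y)$, $y\in Y$, cover no point more than $\rho$ times. Hence

$$|\hat Y(x)|=O\big(\rho\operatorname{vol}P_x(S(x))\big).$$

Sum over $x$ using Proposition 4.2. Since $|X|=O(n^d)$, the bound for (2.3) follows.

To compute $\hat Y(x)$, tile $\mathbb R^d$ by cubes of diameter $1$. Those that meet $K_x$ lie in $P_x(S(x))$, so their number is $O(\operatorname{vol}P_x(S(x)))$. Since $K_x$ is convex and has $O(1)$ constraints, a search through adjacent cubes lists them in $O(1)$ operations each. Make one look-up per cube and test (2.2) for the returned points. ∎

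### 5.2 Smooth Costs and Squared Geodesic Distances

We consider two settings.

**(E)** $X\subset\Omega$ and $Y\subset\Omega'$, where $\Omega,\Omega'\subset\mathbb R^d$ are compact and convex. The gradient $\nabla_xc$ is Lipschitz on $\Omega\times\Omega'$, and for some $\sigma>0$,

$$|\nabla_xc(x,y)-\nabla_xc(x,y')|\ge\sigma|y-y'|.$$

This includes $|x-y|^2$, and every $C^2$ function of $x-y$ with positive definite Hessian.

**(R)** $X$ and $Y$ lie in a smooth, closed, connected Riemannian manifold $M$ of dimension $d$, and $c=\operatorname{dist}^2$. For running times we assume that charts, the exponential map and the initial velocity of a minimizing geodesic can be evaluated at unit cost.

**Proposition 5.2.** *In setting (E) or (R), let $X,Y$ be $h$-separated, with $h\le1/2$. Then $X$ splits into $O(1)$ parts, each of which satisfies (A1)–(A3) in suitable coordinates, with $\rho=O(1)$ and $n=O(1/h)$. After $O(h^{-d}\log\frac1h)$ preprocessing, a look-up takes $O(\log\frac1h)$ operations.*

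The proof is in Appendix A. No condition on curvature or on the cut locus is needed. We can now state the strengthened form of Schmitzer's theorem.

**Corollary 5.3 (Global Optimality from a Problem of Linear Size).** *In the situation of Proposition 5.2, every coupling $\pi$ has a shielding neighbourhood with*

$$|\mathcal N|\le|\operatorname{spt}\pi|+O(h^{-d}),$$

*computable deterministically in $O(|\operatorname{spt}\pi|+h^{-d}\log\frac1h)$ operations. Moreover:*

1. *$\pi$ is globally optimal if and only if it is optimal on $\mathcal N$.*
2. *Start from any coupling that is a vertex of the transport polytope. Alternately construct $\mathcal N$ and compute an optimal vertex on $\mathcal N$, until the cost stops decreasing. This ends at a global optimizer, and every sub-problem has $O(h^{-d})$ variables.*
3. *The polyhedron of all dual optimizers is described by $O(h^{-d})$ of the dual constraints, some taken as equalities.*

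*Proof.* Apply Theorem 5.1 to the restriction of $t$ to each part of $X$, and form (2.3). Statement 1 follows from Theorem 2.2.

The support of a vertex is a forest, so it has fewer than $|X|+|Y|=O(h^{-d})$ pairs. There are finitely many vertices, and the cost fails to decrease only when the current coupling is optimal on its own neighbourhood. This proves statement 2, with termination as in [19, Prop. 4.2].

For statement 3 take an optimal vertex $\pi$. By complementary slackness and Theorem 2.2, the dual optimizers are exactly the solutions of (2.1). ∎

**Remark 5.4 (Coarse Levels).** In $\mathbb R^d$, the multi-scale scheme of [19] replaces the points by centres of cubes of side $h_k$. These centres are $h_k$-separated. If (E) holds on the root cubes, the corollary therefore applies on every level.

### 5.3 Noisy Costs and Random Point Clouds

Assumption (A2) concerns only the finite set $X$, so the cost need not be continuous. We use the noise model of [19, Sect. 5.5].

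**Proposition 5.5 (Noise).** *Let $X,Y\subset[0,L]^d$ be $1$-separated, with $L\ge2$. Let*

$$c=|x-y|^2+\eta\,c_{\rm n}+\lambda\,c_{\rm L},$$

*where $\eta,\lambda\ge0$, $0\le c_{\rm n}\le1$, and $c_{\rm L}$ is $1$-Lipschitz in $x$. Every coupling has a shielding neighbourhood with $O((1+\sqrt\eta+\lambda)^dL^d)$ pairs outside its support. The constant depends only on $d$.*

*Proof.* Put $h=1+\sqrt\eta+\lambda$. If $h>L$, take $\mathcal N=X\times Y$. Otherwise, greedy colouring splits $X$ into $O(h^d)$ classes that are $h$-separated. For $r\ge h$ we have $\eta+\lambda r\le r^2$. Each class therefore satisfies (A1)–(A3) with $\xi=2(x-y)$, $\Lambda=4$, $D,G=O(L)$ and $\rho=O(h^d)$. By Theorem 5.1 it contributes $O(L^d)$ pairs. ∎

**Proposition 5.6 (Samples).** *In setting (E) or (R), fix any finite set $X$ and draw the points of $Y$ independently from a bounded density. With probability at least $1-1/N$, every coupling of every pair of marginals has a shielding neighbourhood with $O(|Y|+|X|\log N)$ pairs outside its support.*

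*Proof.* The verification of (A2) in Appendix A does not use separation. On each part of $X$ take any $h$ small enough for (A1). The choice of $S$ in Theorem 5.1 does not use (A3). After undoing the scaling, it gives polytopes $P'_x$ with at most $4d$ constraints such that

$$\hat Y(x)\subset\{y:\xi(x,y)\in P'_x\},\qquad\sum_x\operatorname{vol}P'_x=O((\Lambda D+G)^d)=O(1).$$

In both settings $y$ is a uniformly Lipschitz function of $\xi(x,y)$. A sample point thus satisfies $\xi(x,y)\in P$ with probability $O(\operatorname{vol}P)$.

We use the relative Vapnik–Chervonenkis inequality [6, Thm. 5.1] in the following form. For a class of bounded VC dimension and $m$ samples, with probability at least $1-\delta$, every set in the class of probability $q$ contains $O(mq+\log(2m/\delta))$ samples. Apply it for each $x$, with $\delta=N^{-2}$, to polytopes with at most $4d$ constraints. With probability at least $1-1/N$ we obtain $|\hat Y(x)|=O(|Y|\operatorname{vol}P'_x+\log N)$ for all $x$ and all $t$. Now sum over $x$. ∎

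### 5.4 Powers of the Euclidean Distance

For $p\ne2$ the cost $|x-y|^p$ violates (E) at the diagonal. We can still use Theorem 5.1 away from the diagonal, one scale at a time.

**Theorem 5.7.** *Let $c=|x-y|^p$ with $1<p<\infty$, and let $X,Y\subset[0,L]^d$ be $1$-separated, with $L\ge2$. Every coupling has a shielding neighbourhood with*

$$|\mathcal N\setminus\operatorname{spt}\pi|=\begin{cases}O(L^2\log L)&\text{if }d=2,\\ O(L^{2d-2})&\text{if }d\ge3.\end{cases}$$

The proof is in Appendix A. Example 6.4 shows that no exponent below $2d-2$ is valid for all $p$.

### 5.5 The Optimal Constant on Cartesian Grids

When $Y$ is a complete grid, separation of $X$ can be replaced by general position.

**Theorem 5.8.** *Let $c=|x-y|^2$ and $Y=K\cap\mathbb Z^d$, with $K$ bounded and convex and $\nu>0$ on $Y$. Suppose that $\langle x-x',y-y'\rangle\ne0$ for all distinct $x,x'\in X$ and all distinct $y,y'\in Y$. Every coupling has a shielding neighbourhood with*

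$$|\mathcal N|\le(2^d-1)\,|\operatorname{spt}\pi|+2^d|X|.$$

*For a coupling induced by a bijection, this bound is $(2^{d+1}-1)|X|$.*

The constant $2^{d+1}-1$ is optimal by Example 6.3. The proof adapts Bell's argument [5] for the integer Helly theorem [9]. The counting step is a form of the quantitative version of that theorem [1, 3].

*Proof.* Fix $x$ and let $R=\{y:(x,y)\in\operatorname{spt}\pi\}$. For $y\in Y\setminus R$ choose $\tau(y)\ne x$ with $(\tau(y),y)\in\operatorname{spt}\pi$. The functional $\ell_y=\langle\tau(y)-x,\cdot\rangle$ is injective on $Y$. So $(\tau(y),y)$ shields $x$ from every point other than $y$ in

$$U_y=\{z\in Y:\ell_y(z)\ge\ell_y(y)\}.$$

These sets cover $Y\setminus R$. Take an inclusion-minimal subcover $U_1,\dots,U_m$, with points $y_i$ and functionals $\ell_i$. Then $R\cup\{y_1,\dots,y_m\}$ is a valid row of $\mathcal N$ at $x$. It remains to bound $m$.

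As long as the $\ell_i$-lowest point of some $U_i$ can be deleted from $U_i$ without uncovering a point of $Y\setminus R$, delete it. By minimality no $U_i$ becomes empty. At the end, the lowest point $z_i$ of $U_i$ lies in no other $U_j$. Put

$$W=Y\setminus\bigcup_iU_i\subset R,\qquad k=|W|,\qquad V=W\cup\{z_1,\dots,z_m\}.$$

On $V$ we have $\ell_i\le\ell_i(z_i)$, with equality only at $z_i$. If two distinct points of $V$ are congruent modulo $2$, their midpoint lies in $Y$ and satisfies all these inequalities strictly. Hence it lies in $W$.

Consider a class modulo $2$ containing $a$ of the points $z_i$ and $b$ points of $W$, with $a+b\ge1$. Order these points lexicographically. The $a+b-1$ midpoints of consecutive points, together with the $b$ points of $W$, are distinct elements of $W$. Thus $a+2b\le k+1$, which also holds for empty classes.

Summing over the $2^d$ classes gives $m\le(2^d-2)k+2^d$. Since $k\le|R|$, the row has at most $(2^d-1)|R|+2^d$ elements. Sum over $x$. ∎

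## 6 Lower Bounds

Call $(x,y)$ *unshieldable* if no pair of $\operatorname{spt}\pi$ shields $x$ from $y$. Such a pair belongs to every shielding neighbourhood. In the first three examples the cost is $|x-y|^2$.

**Example 6.1 (Axis Neighbours Are Not Enough).** Let $X=Y=\{0,\dots,L\}^d$, let $\mu$ be uniform, and put $\theta=\lfloor dL/2\rfloor$. Set $t(x)=0$ if $\sum_ix_i\le\theta$, and $t(x)=(L,\dots,L)$ otherwise. This is the gradient of the convex function $L\max(0,\sum_ix_i-\theta-\frac12)$, so it induces the unique optimal coupling of $\mu$ and $t_\sharp\mu$. By compactness, its graph stays in the optimal support when $t_\sharp\mu$ is mixed with a sufficiently small uniform measure.

If $\sum_ix_i=\theta$, no axis neighbour of $x$ shields $x$ from any point of $Y$. There are $\Omega(L^{d-1})$ such points. With this $t$, the construction of [19] produces $\Omega(N^{2-1/d})$ pairs, whereas Corollary 5.3 gives $O(N)$.

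**Example 6.2 (Arbitrary Clouds).** Take distinct unit vectors $a_1,\dots,a_m$ in the open positive quadrant. Let $\pi$ be uniform on the pairs $(a_l,\varepsilon a_l)$ and $(-\varepsilon a_l,-a_l)$. For $(x,y)=(-\varepsilon a_j,\varepsilon a_i)$, the possible values of $\langle x_s-x,y-y_s\rangle$ are

$$\varepsilon\langle a_l+\varepsilon a_j,\,a_i-a_l\rangle\qquad\text{and}\qquad\varepsilon\langle a_j-a_l,\,a_l+\varepsilon a_i\rangle.$$

All are non-positive for small $\varepsilon>0$. So at least $|X||Y|/4$ pairs are unshieldable, and some assumption on the point sets is necessary.

**Example 6.3 (Sharpness of Theorem 5.8).** Let $A$ be symmetric positive definite, with entries $A_{ij}$, $i\le j$, linearly independent over $\mathbb Q$. Then $\langle Av,w\rangle\ne0$ for non-zero integer vectors $v,w$. Take $Y=\{0,\dots,L\}^d$, $X=AY$, and the optimal assignment $Ay\mapsto y$.

Write $|v|_A^2=\langle Av,v\rangle$. The pair $(A(y+w),y+w)$ shields $Ay$ from $y+v$ exactly when

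$$0<4\langle Aw,v-w\rangle=|v|_A^2-|v-2w|_A^2.$$

This never holds if $v$ is shortest in its class modulo $2$, as in Voronoi's description of the facets of a lattice cell. Each non-zero class contains at least two shortest vectors $\pm v$. Together with $v=0$, this gives at least $(2^{d+1}-1)|X|-O_A(L^{d-1})$ unshieldable pairs.

**Example 6.4 (Large Powers).** Let $c=|x-y|^p$ with $p>2$. On $X=Y=\{0,\dots,L\}^{d-1}\times\{0,\dots,L\}$ consider the assignment $(z,j)\mapsto(z,L-j)$. Take $x=(a,0)$ and $y=(b,0)$ with

$$w:=|a-b|\le\tfrac12L^{(p-2)/(p-1)}.$$

Shielding by the support pair starting at $(z,j)$ would mean

$$w^p+|L-2j|^p>(|z-b|^2+j^2)^{p/2}+(|z-a|^2+(L-j)^2)^{p/2}. \tag{6.1}$$

For $0<j<L$ put $m=\max(j,L-j)$. Then $|L-2j|\le m-1$ and $w^p\le(L/2)^{p-1}\le m^{p-1}$. The left side is at most $m^p$, so (6.1) fails.

For $j=0$ put $r=|z-a|$, which is $0$ or at least $1$. Then

$$w^p-|z-b|^p\le pw^{p-1}r\le\tfrac p2L^{p-2}r^2\le(r^2+L^2)^{p/2}-L^p,$$

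and (6.1) fails again. The case $j=L$ is symmetric.

Hence $\Omega(L^{(d-1)(2-1/(p-1))})$ pairs are unshieldable. The exponent exceeds $d$ when $d\ge3$ and $p>3$, and it tends to $2d-2$ as $p\to\infty$.

## 7 Discussion and Conclusion

**Comparison with [19].** The notion of shielding, Theorem 2.2, the construction (2.3) and the iteration in Corollary 5.3 are Schmitzer's. His Proposition 5.3 bounds each $|\hat Y(x)|$ under a Lipschitz assumption. Theorem 5.1 bounds their sum without one, for separated $X$, and the sum is what determines the size of the sub-problem.

**Related Ideas.** The translation in Lemma 3.2 comes from Minty's parametrization of monotone sets [14], which was applied to optimal plans for general costs in [13]. Our couplings need not be monotone. The additional step is to translate each region by its own value $u(x)$, so that two failed shielding inequalities add up to a monotonicity inequality. Adaptive stencils for discrete convexity constraints were studied by Mirebeau [15]. Bounds in terms of the ratio of diameter to separation are known for three-dimensional Delaunay triangulations [10].

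**Complexity.** The complexity question of [19] involves both the size of the sub-problems and their number. Corollary 5.3 settles the size, up to constants, for quasi-uniform clouds and adaptive candidate sets. The number of iterations remains open, so we claim no bound on the total running time. The constants in Theorem 5.1 grow quickly with $d$, and we have not tested Algorithm 4.1 numerically.

**Conclusion.** For quasi-uniform clouds and semi-concave, uniformly twisted costs, global optimality can always be verified on the support and linearly many further pairs. These pairs are found from the coupling alone, and no regularity estimate for it is required.

## A Additional Proofs

**Proof of Proposition 5.2.** In setting (E) take $\xi=\nabla_xc$ and let $\Lambda$ be a Lipschitz constant for it. Then (A2) is Taylor's inequality. The points $\xi(x,y)$, $y\in Y$, are $\sigma h$-separated, which gives $\rho=O(1)$.

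For look-ups build a $2^d$-tree over $Y$, down to cubes of side comparable to $h$. Store a point $y_Q\in Y$ in each non-empty cube $Q$. Descend the tree, discarding $Q$ when $\xi(x,y_Q)$ is farther than $\Lambda(h+\operatorname{diam}Q)$ from the centre of the query ball. The retained points $y_Q$ on one level lie within $O(\operatorname{diam}Q)$ of each other, so there are $O(1)$ of them. Each leaf holds $O(1)$ points.

In setting (R) we recall the standard proof of semi-concavity. Let $\iota$ be the injectivity radius. Cover $M$ by finitely many closed coordinate balls of Riemannian diameter at most $\iota/3$, with bi-Lipschitz coordinates, and split $X$ accordingly. Fix $\varepsilon\in(0,1)$ with $\varepsilon\operatorname{diam}M\le\iota/3$.

For each $(x,y)$ choose $v\in T_xM$ with $\exp_xv=y$ and $|v|=\operatorname{dist}(x,y)$, and put $z=\exp_x(\varepsilon v)$. The triangle and Cauchy–Schwarz inequalities give

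$$\operatorname{dist}(s,y)^2\le\frac{\operatorname{dist}(s,z)^2}{\varepsilon}+\frac{\operatorname{dist}(z,y)^2}{1-\varepsilon},$$

with equality at $s=x$. On the coordinate ball of $x$ we have $\operatorname{dist}(s,z)\le2\iota/3$. There the right side is smooth in $s$, with uniformly bounded second derivatives, and its Riemannian gradient at $x$ is $-2v$. So (A2) holds, with $\xi(x,y)$ the coordinate vector of the covector $-2\langle v,\cdot\rangle$.

By compactness, $\exp_x$ is Lipschitz on bounded sets, uniformly in $x$. Hence $y$ is a uniformly Lipschitz function of $\xi(x,y)$, and $\rho=O(1)$. For a look-up, apply $\exp_x$ to the vector corresponding to the centre of the ball. Then inspect the $O(1)$ points of $Y$ within distance $O(h)$ of the result, using a table of grid cells in each chart. ∎

**Proof of Theorem 5.7.** Let $F=\nabla|\cdot|^p$. There is $\kappa\in(0,1)$ such that for all $a\ne b$ [8, Lemma 2.1],

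$$\begin{aligned}\langle F(a)-F(b),a-b\rangle&\ge\kappa\,(|a|+|b|)^{p-2}|a-b|^2,\\ |F(a)-F(b)|&\le\kappa^{-1}(|a|+|b|)^{p-2}|a-b|.\end{aligned} \tag{A.1}$$

*Cones.* For $x_s\ne x$, the gradient of $z\mapsto c(x,z)-c(x_s,z)$ is $F(z-x)-F(z-x_s)$. By (A.1) it is non-zero and makes an angle of at most $\arccos\kappa^2$ with $x_s-x$. Put $\gamma=\arcsin\kappa^2$. Integrating from $y_s$ to $y\ne y_s$ shows that

$$\angle(x_s-x,\,y-y_s)<\gamma\quad\Longrightarrow\quad(x_s,y_s)\text{ shields }x\text{ from }y. \tag{A.2}$$

For a unit vector $e$, write $a\prec_eb$ if $a\ne b$ and $\angle(b-a,e)<\gamma/2$. This is a strict partial order. A $1$-separated antichain projects injectively onto a $\sin(\gamma/2)$-separated subset of $e^\perp$. If its diameter is $O(R)$ with $R\ge1$, it therefore has $O(R^{d-1})$ points.

*One row.* Say that a pair is *handled* if it lies in $\mathcal N$ or has a shield as required by Definition 2.1. Start with $\mathcal N=\operatorname{spt}\pi$. We claim that for any $x$, and any $B\subset Y$ of diameter $O(R)$, adding $O(R^{d-1})$ pairs handles $\{x\}\times B$.

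For each $y\in B$ with $(x,y)\notin\operatorname{spt}\pi$ choose $(\tau(y),y)\in\operatorname{spt}\pi$. Split these points into $O(1)$ classes, so that in each class $\tau(y)-x$ is within angle $\gamma/2$ of one direction $e$. Add $(x,y')$ for each $\prec_e$-minimal point $y'$ of the class. These points form an antichain. Every other point of the class lies above one of them and is shielded by (A.2). This proves the claim.

Now choose $t$ with graph in $\operatorname{spt}\pi$, and put $b(x)=|x-t(x)|$. Call a pair with $y\ne t(x)$ *near* if $|y-t(x)|\le b(x)/4$, and *far* otherwise. Below, $R$ runs through the powers of two between $1$ and $\sqrt d\,L$.

*Near pairs.* These have $b(x)\ge4$. For $R\ge4$ tile space by cubes $Q$ of diameter $R/4$, and put

$$E=\{x\in X\cap Q:R\le b(x)<2R\},\qquad Y'=\{y\in Y:R/2\le\operatorname{dist}(y,Q)\le3R\}.$$

For $x\in E$, the set $Y'$ contains $t(x)$ and every $y$ for which $(x,y)$ is near. On $Q\times Y'$ the first and second $x$-derivatives of $c$ are $O(R^{p-1})$ and $O(R^{p-2})$. By (A.1), the vectors $F(x-y)$, $y\in Y'$, are separated by a constant multiple of $R^{p-2}$.

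Thus Theorem 5.1 applies to $t:E\to Y'$ with $\rho=O(1)$ and $n=O(R)$, and handles $E\times Y'$ with $O(R^d)$ pairs. Summing over cubes and scales gives $O(L^d\log L)$.

*Far pairs.* Consider those with $R\le|y-t(x)|<2R$, so that $b(x)<8R$. Tile space by cubes of diameter $\frac12R\sin(\gamma/2)$. The pairs $(t(x),y)$ lie in $O((L/R)^d)$ products $Q\times Q'$ of such cubes. For each of these products, all vectors from $Q$ to $Q'$ are within angle $\gamma/2$ of one direction $e$.

The set $E=\{x:t(x)\in Q,\ b(x)<8R\}$ has diameter $O(R)$, and hence $O(R^d)$ points. If $x\prec_es$ with $x,s\in E$, then by (A.2) the single pair $(x,t(s))$ handles $\{x\}\times(Y\cap Q')$. The remaining points of $E$ are $\prec_e$-maximal, so there are $O(R^{d-1})$ of them. By the claim, each needs $O(R^{d-1})$ pairs.

For $d\ge2$ each product thus contributes $O(R^{2d-2})$ pairs. The total is $O(L^d\sum_RR^{d-2})$, which also absorbs the near pairs and gives the stated bounds. ∎
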